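\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\DY}{\Delta\calY}
\newcommand{\DDY}{\Delta\Delta\calY}
\newcommand{\Cost}{\mathsf{Cost}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Simpler Routing Regret Proof via Exchanged Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
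\maketitle

\begin{abstract}
A router decides, query by query, whether to use a cheap model, pay for an oracle, or abstain. \citet{peale} proved that one $\epsilon$-higher-order calibrated predictor yields a router with regret at most $B\epsilon$ against the best router that sees only the cheap model's prediction. Their bound holds for all proper losses with values in $[0,B]$ and all penalties. We prove this theorem, for the same router and with the same constant, by a chain of three inequalities followed by averaging. The proof has no lemmas and uses neither the continuity of the entropy nor Wasserstein duality. We also show that no deterministic router achieves a smaller constant.
\end{abstract}

\section{Introduction}

Accurate predictions are often expensive, and a system with a limited budget must decide which queries deserve them. The decision has to be made before the expensive answer is seen, and it depends on losses and prices that may change after deployment. \citet{peale} base it on a \emph{higher-order predictor}, which forecasts what the oracle will say. Their router takes the action that is cheapest under this forecast, and their main theorem bounds its regret by the calibration error.

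Their proof, the only one we know of, shows that the forecast estimates the cost of every action accurately. It first centers the loss vector to show that the loss is $B/2$-Lipschitz in the label distribution (their Lemma A.1). It then derives the same property for the entropy of the loss (Lemma A.2). Next, it uses the dual form of the Wasserstein distance to bound each estimation error by $B\epsilon/2$ (Lemma C.2). Two applications of that bound give the theorem.

\paragraph{Our contribution} The steps above are elementary, but all three lemmas can be avoided. Our proof rests on two choices:
\begin{itemize}
\item \textbf{Compare actions directly.} We follow the gap between the router's action and the benchmark's action, and never estimate the cost of either.
\item \textbf{Exchange the oracle's reports.} The oracle's report normally changes along with the label distribution, which makes the gap nonlinear. We evaluate the router's action with the forecast report and the benchmark's action with the true report. Properness makes both substitutions free. With the reports fixed, the gap is affine in the label distribution.
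\end{itemize}

\paragraph{Theoretical properties} We recover the full statement (Theorem~\ref{thm:main}), for any discrete label space and any bounded proper loss, continuous or not. The proof, in Appendix~\ref{app:proof}, works from the definitions and invokes no outside result. Appendix~\ref{app:tight} shows that the constant is tight.

\section{Related Work}

The theorem and the router are due to \citet{peale}, and higher-order calibration is due to \citet{ahdritz}. Our proof adapts familiar arguments, which we credit here.

\textbf{Abstention and deferral.} Prediction with a reject option was studied by \citet{chow}. For cascades, \citet{jitkrittum} show that the optimal deferral rule thresholds the gap between two models' probabilities of being correct, and they analyze rules that learn this gap. We also work with a gap, but only in the analysis.

\textbf{Plug-in rules and omniprediction.} Bounding the regret of a plug-in rule by an $\ell_1$ error is classical \citep[Theorem 2.2]{dgl}. A version for bounded proper losses, in the Euclidean norm, appears in \citet[Proposition 1]{foster}. \citet{gopalan} obtain guarantees for many losses at once by comparing a \emph{difference} of losses under real and simulated labels, and we take the same view. The extra feature of routing is that the oracle itself answers differently in the real and simulated worlds.

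\textbf{Values of zero-sum games.} A standard way to compare the values of two zero-sum games is to play one player's optimal strategy from the first game against the other player's optimal strategy from the second. \citet[footnote 6 of the arXiv version]{gensbittel} use it to bound the difference in value between two information structures by their $\ell_1$ distance. Our exchange of reports is an instance of this device. What we add is the observation that it applies to routing regret and proves the whole theorem.

\section{Problem Formulation}

\subsection{Actions and Costs}

Let $\calY$ be a discrete label space, $\DY$ the set of distributions on it, and $\DDY$ the set of distributions on $\DY$. Inputs $x\in\calX$ are drawn from $\calD$, and the label of $x$ has distribution $f^*(x)\in\DY$. A \textbf{weak model} outputs $f(x)\in\DY$, and an \textbf{oracle} outputs $f^*(x)$.

A \emph{configuration} $T=(L,\alpha,\beta)$ consists of penalties $\alpha,\beta\ge0$ and a loss $L(p,q)=\sum_y p_y\,\ell(y,q)$. The loss is \emph{$B$-bounded} if $L$, or equivalently $\ell$, takes values in $[0,B]$. It is \emph{proper} if $L(p,p)\le L(p,q)$ for all $p,q\in\DY$.

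The router may \textbf{predict} ($P$), \textbf{route} ($R$), or \textbf{abstain} ($A$). Suppose that the weak model outputs $v$, the label follows $p$, and the oracle reports $q$. Leaving $v$ and $T$ implicit, we write the costs of the three actions as
\begin{equation}\label{eq:costs}
C_P(p,q):=L(p,v),\qquad C_R(p,q):=L(p,q)+\alpha,\qquad C_A(p,q):=\beta.
\end{equation}
The real oracle is truthful, so the cost of action $a$ on input $x$ is
\[
\Cost(x,a;T):=C_a\big(f^*(x),f^*(x)\big)\qquad\text{with } v=f(x).
\]
This is the cost used by \citet{peale}. Reports $q\ne p$ occur only in our proof.

\subsection{The Prediction-Only Benchmark}

The benchmark is the best router that is constant on each level set of $f$:
\[
r_f(x,T):=\argmin_{a\in\{P,R,A\}}\ \ex_{x'\sim\calD}\big[\Cost(x',a;T)\mid f(x')=f(x)\big].
\]
Throughout, functions are measurable, ties are broken in a fixed order, and conditioning on a level set refers to one fixed version of the conditional distribution.

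\section{Near-Optimal Routing via Exchanged Reports}\label{sec:main}

In this section we recall the calibration hypothesis and the router, explain the idea of the proof, and state the theorem.

\subsection{Routing with a Higher-Order Predictor}

\begin{definition}[Higher-Order Calibration, \citealp{ahdritz}]\label{def:hoc}
Let $F:\calX\to\DDY$. For a value $\pi$ of $F$, let $\pi^*$ be the distribution of $f^*(x)$ when $x\sim\calD$ is conditioned on $F(x)=\pi$. We call $F$ \emph{$\epsilon$-higher-order calibrated} if every value $\pi$ satisfies
\[
W_1(\pi,\pi^*):=\inf_{\mu}\ \ex_{(p,p^*)\sim\mu}\|p^*-p\|_1\le\epsilon,
\]
where $\mu$ ranges over the couplings of $\pi$ and $\pi^*$.
\end{definition}

The coupling form of $W_1$ is the one in the original definition \citep[Definition 3.1 of the arXiv version]{ahdritz}, so using it requires no duality theorem.

The router of \citet{peale} acts as though $f^*(x)$ were drawn from $F(x)$:
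\begin{equation}\label{eq:router}
r(x,T):=\argmin_{a\in\{P,R,A\}}\ \ex_{p\sim F(x)}\big[C_a(p,p)\big]\qquad\text{with } v=f(x).
\end{equation}
It is \emph{flexible} in the sense that the same $F$ serves every configuration $T$.

\subsection{Why Exchanging Reports Helps}

Let $a$ be the router's action and $b$ the benchmark's. By properness, their cost gap under a label distribution $s$ is the value of a zero-sum game in which each side chooses a report:
\[
C_a(s,s)-C_b(s,s)=\min_q\max_{q'}\big[C_a(s,q)-C_b(s,q')\big].
\]
We want to bound the value at the truth $s=p^*$ by the value at a forecast $s=p$. So we fix $q=p$, which is optimal in the second game, and $q'=p^*$, which is optimal in the first. Only the first argument $s$ still varies, and the payoff is affine in it.

\subsection{Main Result: Calibration Error Bounds Routing Regret}

\begin{theorem}[Prediction-Only Routing Regret, \citealp{peale}]\label{thm:main}
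Let $F$ be $\epsilon$-higher-order calibrated, with the same level sets as $f$. For every $B$-bounded proper loss $L$ and all $\alpha,\beta\ge0$, the router \eqref{eq:router} with $T=(L,\alpha,\beta)$ satisfies
\[
\ex_{x\sim\calD}\big[\Cost(x,r(x,T);T)-\Cost(x,r_f(x,T);T)\big]\le B\epsilon.
\]
\end{theorem}

Appendix~\ref{app:proof} gives the complete proof, which does not rely on the game interpretation.

\section{Conclusions}

The routing guarantee follows from two uses of properness and one use of boundedness, averaged over a coupling. Accurate estimates of individual costs remain useful for reporting uncertainty, but the regret bound can be proved without them.

\appendix

\section{Proofs and Further Discussion for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We repeat the statement before proving it.

\begin{restated}
Let $F$ be $\epsilon$-higher-order calibrated, with the same level sets as $f$. For every $B$-bounded proper loss $L$ and all $\alpha,\beta\ge0$, the router \eqref{eq:router} with $T=(L,\alpha,\beta)$ satisfies
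\[
\ex_{x\sim\calD}\big[\Cost(x,r(x,T);T)-\Cost(x,r_f(x,T);T)\big]\le B\epsilon.
\]
\end{restated}

\begin{proof}
It is enough to prove the bound conditionally on a level set. There $f=v$ and $F=\pi$ are constant, and so are the actions $a$ of $r$ and $b$ of $r_f$. For all $p,p^*\in\DY$,
\begin{align*}
C_a(p^*,p^*)-C_b(p^*,p^*)
&\le C_a(p^*,p)-C_b(p^*,p^*) \tag{$L$ is proper}\\
&\le C_a(p,p)-C_b(p,p^*)+B\|p^*-p\|_1 \tag{$L$ is bounded}\\
&\le C_a(p,p)-C_b(p,p)+B\|p^*-p\|_1. \tag{$L$ is proper}
\end{align*}
The middle step moves both first arguments from $p^*$ to $p$ and keeps the reports fixed. By \eqref{eq:costs}, this changes the gap by $\sum_y(p_y-p^*_y)w_y$, where $w_y$ is the difference between the two actions' losses on label $y$, with abstention counted as loss $0$. (The penalties do not change.) Both losses lie in $[0,B]$, so $|w_y|\le B$.

Now average over any coupling $(p,p^*)$ of $\pi$ and $\pi^*$. The left side becomes the regret on the level set. On the right, $\ex[C_a(p,p)-C_b(p,p)]\le0$ by the choice of $a$ in \eqref{eq:router}. So the regret is at most $B\ex\|p^*-p\|_1$, whose infimum over couplings is $B\,W_1(\pi,\pi^*)\le B\epsilon$.
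\end{proof}

\begin{remark}
The argument does not implicitly estimate individual costs. To see this, allow only the actions $P$ and $R$, and add $M\cdot\mathbf{1}[y=y_0]$ to $\ell(y,q)$ for some label $y_0$. If the means of $\pi$ and $\pi^*$ differ at $y_0$, the error in each forecast cost grows without bound as $M\to\infty$. The added term cancels in every line of the chain, so the proof still gives $B\epsilon$ with the original $B$.
\end{remark}

\subsection{Tightness of the Constant}\label{app:tight}

The following example is not needed for Theorem~\ref{thm:main}. It shows that a longer analysis could not improve the constant.

\begin{proposition}
Let $B>0$ and $0\le\epsilon\le1/2$. For every deterministic router built from $(f,F,T)$, some instance satisfying the hypotheses of Theorem~\ref{thm:main} forces regret at least $B\epsilon$.
\end{proposition}

\begin{proof}
Take a single input and $\calY=\{0,1\}$. Identify a distribution with its probability of label $1$, so that the $\ell_1$ distance between $p$ and $q$ is $2|p-q|$. Let $\ell(y,q)=B$ if $y\ne\mathbf{1}[q>1/2]$, and $\ell(y,q)=0$ otherwise. This loss is proper and $B$-bounded. Set $f=0$, $\alpha=B/2$ and $\beta=B$, and let $F$ be the point mass at $3/4$.

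For either choice of $f^*=3/4\pm\epsilon/2\in[1/2,1]$, the predictor $F$ is $\epsilon$-higher-order calibrated. The actions $P$, $R$ and $A$ cost, respectively,
\[
B(3/4\pm\epsilon/2),\qquad B(3/4\mp\epsilon/2),\qquad B.
\]
The benchmark pays $B(3/4-\epsilon/2)$ in both instances. The router takes the same action in both, so it pays at least $B(3/4+\epsilon/2)$ in one of them.
\end{proof}

\end{document}
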